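# Sharp Convergence Exponents for Linking Constraints in QC-Type Relaxations of the AC Power Flow Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strengthened quadratic convex (QC) relaxation of AC optimal power flow obtains the convex hull of two trilinear terms by adding one linking constraint between their multipliers. This article determines how far linking can be taken. Each block is convexified exactly, $r$ arbitrary valid linear linking constraints are allowed, and the error is the distance to the convex hull of the power flow terms over strictly feasible voltage and angle bounds. On every fixed radial network with at least two branches, and with one block per branch, the least error is $\Theta(r^{-5/2})$. For two areas sharing $b$ buses, the worst-case order is $r^{-5/2}$ for $b=1$, $r^{-5/6}$ for $b=2$, and $r^{-1/(b-1)}$ up to logarithms for $b\ge3$. We also show that the one-constraint hull theorem admits no finite extension once the squared voltage is included. For two multilinear terms of degree $2k$ sharing $k$ variables, the worst positive box needs exactly $2^k-k-1$ linking constraints.

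## Nomenclature

**Sets and parameters**

- $\mathcal N,\mathcal E$: buses and branches
- $v_i^l,v_i^u,\theta_{ij}^l,\theta_{ij}^u$: magnitude and angle difference bounds
- $b,k,r$: numbers of shared buses, shared variables and linking constraints

**Continuous variables**

- $V_i=v_ie^{\mathrm i\theta_i}$ and $\theta_{ij}=\theta_i-\theta_j$: voltages and angle differences
- $w_i=v_i^2$ and $W_{ij}=V_iV_j^*$: lifted variables
- $\lambda,\lambda'$: multipliers of two blocks

**Notation.** We write $s_+=\max(s,0)$ and $\operatorname{dist}_U(g,L)=\inf_{f\in L}\sup_U|g-f|$. Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the network and its bounds. They do not depend on $r$ or on the linking constraints.

## 1 Introduction

Convex relaxations of AC optimal power flow (AC-OPF), such as the QC relaxation [7], convexify small blocks of nonlinear terms separately. This loses strength, because two blocks may represent their common variables by different convex combinations. Sundar et al. [16] repaired the loss for the terms $v_iv_j\,cs_{ij}$ and $v_iv_j\,sn_{ij}$ of a branch, where $cs_{ij}$ and $sn_{ij}$ stand for the cosine and sine. One linear equation between the two sets of multipliers gives the joint convex hull. It is natural to continue by including the squares $v_i^2$, and then by linking whole branches or areas. We ask how many constraints this takes when they are chosen as well as possible.

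Earlier work on linking is of three kinds. (i) For multilinear blocks, matching all shared multilinear monomials gives the hull [2]. Kim, Richard and Tawarmalani [9] use linking constraints to strengthen piecewise relaxations. (ii) Dey and Khajavirad [3] extend such decompositions to quadratic sets whose shared variables carry no convex square. (iii) Sparse moment relaxations match polynomials of growing degree. They converge [6, 11], with polynomial rates [10], and there are objectives for which no degree is exact [14].

These results prescribe the functions to be matched. The distinction matters, since any single objective can be handled by one suitably chosen linking constraint. We know of no earlier determination of the best rate over all linking constraints. We prove the following, for bounds that admit a strictly feasible point.

1. For two areas sharing $b$ buses, error $r^{-\gamma}$ is attainable, where $\gamma=5/2$ for $b=1$, $\gamma=5/6$ for $b=2$, and $\gamma=1/(b-1)$ for $b\ge3$. The last case loses a factor $\log^2r$. The exponent is optimal if the shared buses are pairwise adjacent and each area has a further bus adjacent to all of them. On such networks, linking by polynomials or by uniform grids has a strictly worse exponent.
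2. With one block per branch, the least error on every radial network with at least two branches is $\Theta(r^{-5/2})$.
3. No finite number of linking constraints gives the joint hull of $v_i^2$ and the two trilinear terms of one branch.
4. The single equation of [16] is the case $k=2$ of a count $2^k-k-1$. On suitable positive boxes this count cannot be reduced for two terms of degree $2k$.

Like the hull theorems of [16], these results concern the nonlinear terms over the variable bounds, without power balance or thermal limits. We count only the linking constraints, which are the constraints that a Lagrangian decomposition dualizes. The lower bounds therefore hold however strong the blocks are. The upper bounds are existence results and do not bound the size of the blocks.

## 2 Linking Areas and Branches

This section defines the linked relaxations, states their convergence rates, and proves them.

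### 2.1 AC Power Flow Terms

Consider a connected network with $\theta_1=0$ and bounds
$$0<v_i^l\le v_i\le v_i^u,\qquad \theta_{ij}^l\le\theta_i-\theta_j\le\theta_{ij}^u .$$
They define a polytope $\mathcal P$. Throughout Section 2, some point $(v^0,\theta^0)$ is assumed to satisfy all bounds strictly. Let $H$ be the convex hull of the vector of all $v_i,\theta_{ij},w_i,\Re W_{ij},\Im W_{ij}$ over $\mathcal P$. Branch flows are linear in this vector.

A *two-area split* covers $\mathcal N$ by two sets such that each branch lies within one of them. The buses $1,\dots,b$ that lie in both sets form the *boundary*. The areas share the $k=2b-1$ variables
$$x=(v_1,\dots,v_b,\theta_2,\dots,\theta_b).$$
The boundary is *complete* if its buses are pairwise adjacent and each area has a non-boundary bus adjacent to all of them. For $b=1$, this only requires that each area have a branch at bus 1.

### 2.2 Relaxation using Linked Multipliers

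A pair of *blocks* consists of polytopes $D\ni(x,y)$ and $D'\ni(x,y')$ with the same projection $X\subset\mathbb R^k$, together with analytic maps $F$ on $D$ and $F'$ on $D'$. The target is
$$H=\operatorname{conv}\{(F(x,y),F'(x,y')) : (x,y)\in D,\ (x,y')\in D'\}.$$
For a two-area split, $D$ and $D'$ are the projections of $\mathcal P$ onto the variables of the areas. The map $F$ lists the coordinates belonging to the first area, and $F'$ lists the rest.

*Multipliers* $\lambda,\lambda'$ are probability distributions with arbitrary finite supports in $D,D'$. We write $\lambda[f]$ for the mean of $f$ and always require $\lambda[x]=\lambda'[x]$. Extreme-point representations are the special case of distributions on vertices.

A *linking constraint* is an inequality $\lambda[A]\ge\lambda'[A']$, or the corresponding equation, that holds for all point masses with the same $x$. The real functions $A,A'$ are otherwise arbitrary. The function $f(x)=\inf_yA(x,y)$ satisfies $A\ge f\ge A'$, so the constraint is implied by the equation $\lambda[f]=\lambda'[f]$. It therefore suffices to study the following model.

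> **Model 1 (linked relaxation).** Let $L$ be a linear space of functions on $X$ that contains the affine functions. Then
> $$\Omega(L)=\{(\lambda[F],\lambda'[F']) : \lambda[f]=\lambda'[f]\ \text{ for all } f\in L\}.$$

The constraint of [16] corresponds to $f=v_iv_j$. Define
$$\operatorname{err}(L)=\sup_{z\in\Omega(L)}\operatorname{dist}(z,H),\qquad e(r)=\inf_{\dim L\le k+1+r}\operatorname{err}(L),$$
using Euclidean distance. Thus $e(r)$ is the least error with $r$ linking constraints.

On a radial network we also consider one block per branch. Branch $e=ij$ has multipliers $\lambda_e$ on the box of $(v_i,v_j,\theta_{ij})$. Branches at bus $i$ agree on the mean of $v_i$, and $w_i$ is read from one of them. A linking constraint is any valid linear equation or inequality in all the $\lambda_e$. Let $e_{\rm br}(r)$ be the least error with $r$ such constraints in total.

### 2.3 Theoretical Properties of the Linked Relaxations

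Put
$$\gamma(k)=\min\Big\{\frac5{2k},\frac2{k-1}\Big\},\qquad \gamma(1)=\frac52 .$$

**Theorem 1.** *For every two-area split, with $k=2b-1$ and $r\ge2$,*
$$e(r)\lesssim r^{-\gamma(k)}\quad(b\le2),\qquad e(r)\lesssim r^{-\gamma(k)}\log^2r\quad(b\ge3).$$
*If the boundary is complete, then $e(r)\gtrsim r^{-\gamma(k)}$.*

**Theorem 2.** *Every radial network with at least two branches satisfies $e_{\rm br}(r)\asymp r^{-5/2}$.*

**Proposition 3.** *Let the boundary be complete. Let $L$ consist of the polynomials in $x$ of degree at most $n$, or of the piecewise polynomials of a fixed degree on a uniform grid of mesh $1/n$. Then $\operatorname{err}(L)\gtrsim n^{-2}\asymp(\dim L)^{-2/k}$ as $n\to\infty$. For grids, the constants also depend on the fixed degree.*

The lower bounds are proved in Section 2.4 and the upper bounds in Section 2.5. For complete boundaries the exponents compare as follows.

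| Shared buses | $1$ | $2$ | $b\ge3$ |
|---|---|---|---|
| Best linking constraints | $5/2$ | $5/6$ | $1/(b-1)$ |
| Polynomials or grids, at most | $2$ | $2/3$ | $2/(2b-1)$ |

As long as the bounds remain strictly feasible, tightening them changes the constants in these results but not the exponents.

### 2.4 Proof of the Lower Bounds

We construct valid inequalities that are tight above every point of an open set of shared values. Such an inequality can be divided between the blocks in only one way, and the linking functions must approximate that division.

**Lemma 4.** *Let $L$ be finite-dimensional. Suppose that $c\cdot F(x,y)+c'\cdot F'(x,y')\ge\kappa$ is valid and that, for each $x\in U\subset X$, equality holds for some $y,y'$. Put $g(x)=\min_yc\cdot F(x,y)$. Then*
$$\inf_{z\in\Omega(L)}(c,c')\cdot z\le\kappa-2\operatorname{dist}_U(g,L).$$

**The inequalities.** Let $\alpha$ and $\beta$ be non-boundary buses of the first and second area that are adjacent to the whole boundary. Set $u=v_\alpha^u$, $l=v_\beta^l$ and $t=u+l$. For a unit vector $a\in\mathbb C^b$ and $\tau>0$, define
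$$\rho_a(x)=\Big|\sum_{j\le b}a_jV_j\Big|,\qquad P=\frac t\tau\sum_{j\le b}a_jV_j,\qquad R=|P|,$$
$$Q=|P|^2+v_\alpha^2+2lv_\alpha-2\Re\big(e^{\mathrm i\theta^0_\alpha}V_\alpha^*P\big),\qquad Q'=v_\beta^2+2uv_\beta-2\Re\big(e^{\mathrm i\theta_\beta^0}V_\beta^*P\big).$$
Since the boundary is complete, $Q$ is linear in $F$ and $Q'$ is linear in $F'$. The bounds $v_\alpha\le u$ and $v_\beta\ge l$ give
$$Q\ge(v_\alpha+l-R)^2+2lR-l^2\ge(R-t)_+^2+2lR-l^2,$$
$$Q'\ge(v_\beta+u-R)^2-(R-u)^2\ge(t-R)_+^2-(R-u)^2 .$$
The right-hand sides add up to the constant $2ul$. Hence $Q+Q'\ge2ul$ is valid. Equality holds at
$$\theta_\alpha=\theta_\alpha^0+\arg P,\quad \theta_\beta=\theta_\beta^0+\arg P,\quad v_\alpha=\min(u,R-l),\quad v_\beta=\max(l,R-u),$$
with all other non-boundary variables as in $(v^0,\theta^0)$.

Let $x^0$ be the shared part of $(v^0,\theta^0)$ and let $a^0=(1,0,\dots,0)$. At $(x,a,\tau)=(x^0,a^0,v_1^0)$ we have $P=t$. The equality point is therefore feasible for all nearby $(x,a,\tau)$.

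Choose a small box $U$ centered at $x^0$. Then choose a smaller spherical cap $\mathcal A$ around $a^0$ and an interval $T$ around $v_1^0$. Because $\rho_{a^0}=v_1$, we can arrange the following for all $a\in\mathcal A$ and a fixed open interval $T'$ containing the closure of $T$:

- The equality point is feasible for $x\in U$ and $\tau\in T'$.
- On $U$, the function $\rho_a$ is bounded away from zero and $\frac12\le\partial\rho_a/\partial v_1\le2$.
- On every full segment of $U$ parallel to the $v_1$-axis, $\rho_a$ takes all values in $T'$.

Fix $\varepsilon>\operatorname{err}(L)$. The coefficients of $Q,Q'$ are bounded, so Lemma 4 gives $\operatorname{dist}_U(g_{a,\tau},L)\lesssim\varepsilon$, where
$$(\tau/t)^2g_{a,\tau}=(\rho_a-\tau)_+^2+2l\tau\rho_a/t-l^2\tau^2/t^2 .$$
A third difference in $\tau$, with a small step $h$, removes the last two terms. Let
$$B(s)=\sum_{i=0}^3(-1)^i\binom3i(s-i)_+^2,\qquad B_{a,\tau}=B\Big(\frac{\rho_a-\tau}h\Big).$$
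The spline $B$ is positive on $(0,3)$ and zero elsewhere. For some constant $C_0$ we obtain
$$\operatorname{dist}_U(B_{a,\tau},L)<\delta:=C_0\varepsilon/h^2\qquad(a\in\mathcal A,\ \tau\in T).\tag{1}$$

**Counting dimensions.** We adapt the spectral method for approximate rank (see [12]). Composing all members of $L$ with rounding to a sufficiently fine finite grid in $U$ preserves (1), after doubling $C_0$, and does not raise the dimension. We may thus assume that $L\subset L^2(U)$.

Put $m=b-1$, so that $2m=k-1$, and define
$$\psi=\sum_{i=0}^m(-1)^i\binom mi\mathbf 1_{[3i,3i+3)},\qquad \Psi_{a,\tau}=\frac1h\,\psi\Big(\frac{\rho_a-\tau}h\Big).$$
Note that $\psi=1$ wherever $B>0$. Integrating over $U$, first along $v_1$, gives for small $h$
$$\|B_{a,\tau}\|_2^2\lesssim h,\qquad\|\Psi_{a,\tau}\|_1\lesssim1,\qquad\langle B_{a,\tau},\Psi_{a,\tau}\rangle\gtrsim1 .\tag{2}$$

**Lemma 5.** *Every $\varphi\in L^2(U)$ satisfies*
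$$\int_{\mathcal A}\int_T\langle\varphi,\Psi_{a,\tau}\rangle^2\,d\tau\,da\lesssim h^{k-1}\|\varphi\|_2^2 .$$

Let $f\in L$ approximate $B_{a,\tau}$ as in (1). If $\delta$ is at most a small constant $\delta_0$, then (2) gives $\langle f,\Psi_{a,\tau}\rangle\gtrsim1$ and $\|f\|_2^2\lesssim h+\delta^2$. For an orthonormal basis $(\varphi_i)$ of $L$, the Cauchy–Schwarz inequality yields
$$1\lesssim(h+\delta^2)\sum_i\langle\varphi_i,\Psi_{a,\tau}\rangle^2 .$$
Integrate over $\mathcal A\times T$, apply Lemma 5, and put $n=r+k+1$. For a constant $c_1>0$ and all small $h$,
$$\delta>\delta_0\qquad\text{or}\qquad c_1\le(h+\delta^2)\,n\,h^{k-1}.\tag{3}$$

For large $n$ we use (3) with two choices of $h$.

- If $nh^k=c_1/2$, then $\delta\ge\min(\delta_0,\sqrt h)$. Hence $\varepsilon\gtrsim h^{5/2}\asymp n^{-5/(2k)}$.
- If $k>1$ and $nh^{k-1}=1$, then $\delta\gtrsim1$. Hence $\varepsilon\gtrsim h^2=n^{-2/(k-1)}$.

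Since $e(r)$ is nonincreasing, this proves the lower bound in Theorem 1.

**Radial networks.** Split the tree at a bus of degree at least two, and call it bus 1. Put the branch from which $w_1$ is read in the first area. Multipliers for the two areas induce multipliers for all branches by taking marginals. Grouping its terms by area turns each branch linking constraint into one two-area linking constraint. Thus $e_{\rm br}(r)\ge e(r)\gtrsim r^{-5/2}$.

**Polynomials and grids.** Take $a=a^0$ in (1) and restrict to a segment of $U$ parallel to the $v_1$-axis. For $\tau=v_1^0$, a polynomial within $1/4$ of $B_{a,\tau}$ is bounded on the segment and changes by at least $1/2$ over length $h$ at its midpoint. Bernstein's inequality forces its degree to be $\gtrsim1/h$. Hence $\delta\ge1/4$ when $h$ is a small multiple of $1/n$.

For a grid, take $h=1/(5n)$ and center the spline in a grid interval inside $T$. Its distance from polynomials of fixed degree on that interval is a positive constant, so again $\delta\gtrsim1$. In both cases $\varepsilon\gtrsim n^{-2}$, which proves Proposition 3. ∎

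#### 2.4.1 Proof of Lemma 4

The case of zero distance is trivial, so let $0\le\eta<\operatorname{dist}_U(g,L)$. For finite $Z\subset U$, consider the set of $f\in L|_U$ with $|f-g|\le\eta$ on $Z$. These sets have empty intersection, and they are compact once restriction to $Z$ is injective on $L|_U$. So one of them is empty.

Linear programming duality gives a signed measure $\nu$ on that $Z$ with $\|\nu\|_1=1$, $\nu[L]=0$ and $\nu[g]>\eta$. As $1\in L$, we have $\nu=(\mu'-\mu)/2$ for probability distributions $\mu,\mu'$. Lift $\mu$ to $D$ and $\mu'$ to $D'$ using the equality points. The resulting point of $\Omega(L)$ has objective value $\mu[g]+\mu'[\kappa-g]<\kappa-2\eta$. ∎

#### 2.4.2 Proof of Lemma 5

The argument is a complex version of the smoothing estimate for the Radon transform [13]. By density, take $\varphi$ smooth and supported in the interior of $U$. Let $V(x)\in\mathbb C^b$ be the boundary voltages. Define $\Phi$ on $\mathbb C^b$ by
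$$\Phi(e^{\mathrm i\vartheta}V(x))=\frac{\varphi(x)}{2\pi v_1\cdots v_b},$$
and let it vanish elsewhere. Lebesgue measure on $\mathbb C^b$ is $v_1\cdots v_b\,dx\,d\vartheta$, so $\|\Phi\|_2\lesssim\|\varphi\|_2$.

Let $\Phi_a$ be the density on $\mathbb C$ of the image of $\Phi\,dV$ under $V\mapsto\sum_j a_jV_j$. It is radial, and its Fourier transform is $\widehat{\Phi_a}(\zeta)=\widehat\Phi(\zeta\bar a)$. Since $2m+1=2b-1$, polar coordinates give
$$\int_{|a|=1}\int_{\mathbb C}|\zeta|^{2m}|\widehat\Phi(\zeta\bar a)|^2\,d\zeta\,da=2\pi\|\widehat\Phi\|_2^2 .$$
By Plancherel's theorem, $\int_{\mathcal A}\|\nabla^m\Phi_a\|_2^2\,da\lesssim\|\varphi\|_2^2$.

The image of $\varphi\,dx$ under $\rho_a$ has density $\varphi_a(\rho)=2\pi\rho\,\Phi_a(\rho)$, supported in a fixed compact subinterval of $(0,\infty)$. The product rule and the Poincaré inequality on that interval give $\|\varphi_a^{(m)}\|_2\lesssim\|\nabla^m\Phi_a\|_2$. Finally,
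$$\langle\varphi,\Psi_{a,\tau}\rangle=\frac1h\int_\tau^{\tau+3h}\sum_{i=0}^m(-1)^i\binom mi\varphi_a(\rho+3ih)\,d\rho .$$
The $L^2(d\tau)$ norm of this expression is at most $3(3h)^m\|\varphi_a^{(m)}\|_2$. Squaring and integrating over $\mathcal A$ proves the lemma. ∎

### 2.5 Proof of the Upper Bounds

As in [6, 10], we divide each valid inequality between the blocks and approximate the dividing function. We first choose that function so that its second derivatives have bounded variation. We then approximate it in a space adapted to this regularity.

A function $g$ is *$M$-semiconcave* if $g-\frac M2|\cdot|^2$ is concave. Infima preserve this property. The next lemma is Ilmanen's insertion lemma in Lasry–Lions form [1]. We include a short proof.

**Lemma 6.** *Let $M>0$, and let $g,g'$ be bounded $M$-semiconcave functions on $\mathbb R^k$ with $g+g'\ge0$. Put*
$$G(z)=\inf_\eta\Big\{g(\eta)+\tfrac M2|\eta-z|^2\Big\},\qquad f(\xi)=\sup_z\Big\{G(z)-\tfrac M2|\xi-z|^2\Big\}.$$
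*Then $-g'\le f\le g$, and both $f$ and $-f$ are $M$-semiconcave.*

Call a family $(f_c)$ *tame* if it is uniformly bounded and $2\pi$-periodic in each variable, and if $(c,\xi)\mapsto f_c(\xi)$, restricted to one period, is definable in $\mathbb R_{\rm an}$. This is the real field with restricted analytic functions. It is o-minimal, so every definable family of univariate functions is piecewise monotone with a uniformly bounded number of pieces [4].

Sums and partial minimization preserve tameness. So does the operation in Lemma 6, because periodicity confines its two optimizations to $|\eta-z|_\infty\le\pi$ and $|\xi-z|_\infty\le\pi$.

**Lemma 7.** *Let $(f_c)$ be tame on $\mathbb R^k$, with all $\pm f_c$ $M$-semiconcave. For each $r\ge2$, one space of dimension at most $r$ approximates every $f_c$ uniformly on $[0,\pi]^k$. The error is $O(r^{-\gamma(k)})$ for $k\le4$ and $O(r^{-\gamma(k)}\log^2r)$ for $k\ge5$.*

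**Two areas.** The basic solutions of the linear systems defining the fibers of $D$ and $D'$ are affine in $x$. Partition $X$ into finitely many relatively open simplices on each of which the feasible bases do not change. Over one such simplex $\Delta$, the fiber of $D$ is the convex hull of affine maps $y_1(x),\dots,y_p(x)$. These maps remain feasible on $\overline\Delta$. The same holds for $D'$.

There is a map $\chi:\mathbb R^k\to\overline\Delta$, polynomial in $\cos\xi_1,\dots,\cos\xi_k$, that sends $[0,\pi]^k$ onto $\overline\Delta$. For example, take successive convex combinations of the vertices with weights $(1+\cos\xi_i)/2$. Fix a preimage $\xi(x)\in[0,\pi]^k$ of each $x\in\Delta$.

Let $(c,c')$ be a unit objective with minimum $\kappa$ over $H$. Define
$$g(\xi)=\min_{\mu\ge0,\ \sum\mu_i=1}c\cdot F\Big(\chi(\xi),\sum_i\mu_iy_i(\chi(\xi))\Big).$$
Define $g'$ in the same way from $c'\cdot F'-\kappa$. Both families are tame, and $g+g'\ge0$. They are uniformly semiconcave because the minimized functions have uniformly bounded Hessians in $\xi$.

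Apply Lemma 6 on each simplex and put $\tilde f(x)=f(\xi(x))$ there. Then $c\cdot F\ge\tilde f$ on $D$ and $c'\cdot F'\ge\kappa-\tilde f$ on $D'$. Every point of $\Omega(L)$ therefore has objective value at least
$$\kappa+\lambda[\tilde f]-\lambda'[\tilde f]\ge\kappa-2\operatorname{dist}_X(\tilde f,L).$$
Divide the $r$ constraints equally among the simplices. On each, use the space of Lemma 7, composed with $\xi(\cdot)$ and extended by zero. This choice of $L$ does not depend on the objective. The distance to $H$ is the largest violation of a valid inequality with unit normal, so Theorem 1 follows.

**Radial networks.** Write each $v_i\in[v_i^l,v_i^u]$ as an affine function of $\cos\xi_i$. Take a unit objective with minimum $\kappa$. Let $g_e(\xi_i,\xi_j)$ be the part belonging to branch $e=ij$, minimized over $\theta_{ij}$. Angle differences on a tree are independent, so $\sum_eg_e\ge\kappa$.

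While two or more branches remain, choose a branch $e=ij$ with leaf $j$ and another branch $e'$ at $i$. Make these choices independently of the objective. Apply Lemma 6 in the variable $\xi_i$ to the partial minima of $g_e$ and of $\sum_{d\ne e}g_d-\kappa$. This gives $f(\xi_i)$ with
$$g_e-f\ge0,\qquad f+\sum_{d\ne e}g_d\ge\kappa .$$
Delete $e$ and add $f$ to $g_{e'}$. Tameness and semiconcavity persist, possibly with a larger $M$.

The process ends with one inequality per branch. Each function $f$ appears once with each sign. Link every chosen pair $\lambda_e,\lambda_{e'}$ by the space of Lemma 7 with $k=1$ and dimension $\lfloor r/|\mathcal E|\rfloor$, taking $\xi_i\in[0,\pi]$. Average each branch inequality by its multipliers and add. The objective is then at least $\kappa-O(r^{-5/2})$, which proves Theorem 2. ∎

#### 2.5.1 Proof of Lemma 6

Taking $\eta=\xi$ gives $f\le g$. Given $\xi$, semiconcavity of $g'$ provides $z$ and $\kappa$ such that $-g'(\eta)\ge\kappa-\frac M2|\eta-z|^2$ for all $\eta$, with equality at $\xi$. Thus $G(z)\ge\kappa$ and $f(\xi)\ge-g'(\xi)$.

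The function $f+\frac M2|\cdot|^2$ is a supremum of affine functions, so $-f$ is $M$-semiconcave. Substituting $\eta=z/2+w$ shows that $G_0=G-\frac M4|\cdot|^2$ is concave. Hence
$$f(\xi)-\tfrac M2|\xi|^2=\sup_z\{G_0(z)-M|\xi-z/2|^2\}$$
is a partial supremum of a jointly concave function, and so it is concave. ∎

#### 2.5.2 Proof of Lemma 7

We use the multilevel method by which Kashin [8] determined the widths of Sobolev classes. The exponent $5/2$ for univariate functions is classical in that theory, and $5/(2k)$ also occurs for $L^2$ widths of squared ridge functions [15]. The required tool is the Kashin–Garnaev–Gluskin theorem [5, 8]: for every $N$ and real $n>0$, there is a subspace $E\subset\mathbb R^N$ of dimension at most $n$ such that
$$\min_{d'\in E}\|d-d'\|_\infty\le C\sqrt{\log(2+N/n)/n}\;\|d\|_2\qquad\text{for all }d\in\mathbb R^N,\tag{4}$$
where $C$ is an absolute constant.

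Restrict $f=f_c$ to a coordinate segment in $[0,\pi]^k$. Its derivative is $M$-Lipschitz. By tameness, its second derivative has a bounded number of monotone pieces, and hence uniformly bounded variation. A third difference with step $h$ is at most $h^2$ times the oscillation of the second derivative on its stencil. On a grid of mesh $h$, the absolute third differences along the segment therefore sum to $O(h^2)$.

Let $I_j$ be piecewise quadratic interpolation at the endpoints and midpoints of $2^j$ equal subintervals of $[0,\pi]$. Let $d_j\in\mathbb R^{N_j}$ list the third differences of $f$ along all coordinate lines of the grid of $I_{j+1}^{\otimes k}$. There are $O(2^{j(k-1)})$ such lines, and $N_j\asymp2^{jk}$. Thus
$$\|d_j\|_\infty\lesssim4^{-j},\qquad\|d_j\|_1\lesssim4^{-j}2^{j(k-1)},\qquad\|d_j\|_2\lesssim2^{j(k-5)/2}.\tag{5}$$

On one coarse interval, $I_{j+1}-I_j$ depends on five equally spaced values and annihilates quadratics. It is therefore a fixed linear function of their two third differences. The identity
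$$I_{j+1}^{\otimes k}-I_j^{\otimes k}=\sum_{i=1}^kI_{j+1}^{\otimes(i-1)}\otimes(I_{j+1}-I_j)\otimes I_j^{\otimes(k-i)}$$
now gives
$$f=I_0^{\otimes k}f+\sum_{j\ge0}T_jd_j,$$
where the linear maps $T_j:\ell_\infty^{N_j}\to C([0,\pi]^k)$ are uniformly bounded and independent of $f$. We approximate $f$ in the sum of the range of $I_0^{\otimes k}$ and of spaces $T_jE_j$. It suffices to reach total dimension $O(r)$.

For $k\le4$, choose $j_0$ with $2^{j_0k}\asymp r$. Keep the levels $j\le j_0$ exactly. At level $j_0+i$, use (4) with $n=r2^{-i/2}$. By (5), the error is at most a constant times
$$\sum_{i\ge1}2^{(j_0+i)(k-5)/2}\,2^{i/4}\sqrt{i/r}\lesssim r^{-5/(2k)} .$$

For $k\ge5$, choose $j_1$ with $2^{j_1(k-1)}\asymp r$. Use (4) with $n=r/(j_1+1)$ at each level $j\le j_1$, and omit the later levels. Each retained level contributes $O(4^{-j_1}\log r)$. The omitted levels contribute $O(4^{-j_1})$ together. The total is $O(r^{-2/(k-1)}\log^2r)$. ∎

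## 3 Linking Individual Terms

We now return to the termwise setting of [16] and test its hull theorem in two directions.

### 3.1 Theoretical Properties of Termwise Linking

The flow on branch $ij$ involves $v_i^2$ as well as the two trilinear terms. To include it, take $x=(v_i,v_j)$, $y=cs$ and $y'=sn$, with
$$F=(v_i,\ v_j,\ cs,\ v_i^2,\ v_iv_j\,cs),\qquad F'=(sn,\ v_iv_j\,sn).$$
Without the coordinate $v_i^2$, one linking constraint is exact.

**Theorem 8.** *Let the four variables range over nondegenerate compact intervals, with $v_j^u>0$. Then $e(r)\ge\exp(-\exp(Cr))>0$ for all $r\ge1$, where $C$ depends only on the intervals.*

Next consider more shared variables, with one block for each term of
$$\phi=x_1\cdots x_k\,y_1\cdots y_k+x_1\cdots x_k\,y_1'\cdots y_k'.$$

**Theorem 9.** *Let $k\ge2$. On every box, $2^k-k-1$ linking constraints give the convex hull of the graph of $\phi$. For every $\eta>0$, there is a box in $[1,1+\eta]^{3k}$ on which fewer constraints do not.*

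### 3.2 Proof of Theorem 8

Restrict the multipliers to $v_j=v_j^u$, and rescale $v_i,cs,sn$ to $s,y,y'\in[0,1]$. Add $s^2$ to $L$, which only strengthens the relaxation. On this face, $\dim L\le r+3$.

For $0\le s_1<s_2<s_3\le1$, put $q_i(s)=(s-s_i)^2$ and
$$Q=q_2+y(q_1-q_2)+y'(q_3-q_2).$$
This is an affine function of $(F,F')$ on the face. At the four corners in $(y,y')$ it equals $q_2$, $q_1$, $q_3$ and $q_1+q_3-q_2$. All four are nonnegative, since $q_2\le\max(q_1,q_3)$. Adding a sufficiently large fixed multiple of $v_j^u-v_j$ makes the inequality $Q\ge0$ valid on the whole box, with bounded coefficients.

Set
$$K=33^{r+3},\qquad J=K^2+K+2,\qquad\varepsilon=4^{-J}/2,\qquad Z=\{1,2^{-1},\dots,2^{1-J}\}.$$
It suffices to show that some such $Q$ takes a value below $-\varepsilon$ on the relaxation. Suppose not. Apply linear programming duality to multipliers supported on $s\in Z$ and $y,y'\in\{0,1\}$. For each triple it gives $f,f'\in L$ such that, on $Z$,
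$$f+f'=q_2-\varepsilon,\qquad f\le\min(q_1,q_2),\qquad f'\le\min(q_2,q_3).\tag{6}$$
In particular, $f,f'\ge-\varepsilon$.

For $\sigma\in Z$, give $L|_Z$ the norm
$$\|f\|_\sigma=\max_{s\in Z}\frac{|f(s)|}{(s-\sigma)^2+\varepsilon}.$$
The functionals $f\mapsto f(s)/((s-\sigma)^2+\varepsilon)$ lie in the dual unit ball. By the volume bound, that ball can be partitioned into at most $K$ sets of diameter at most $1/8$. This assigns a *$\sigma$-color* to each $s\in Z$.

Let $s_1=\min Z$. Some $K+2$ of the other points have the same $s_1$-color, and we let $s_2$ be the smallest of them. Two of the remaining $K+1$ points, say $s_3$ and $s_4$, have the same $s_2$-color. Since $s_4\ge2s_2$, we have $q_1(s_4)\le4q_2(s_4)$. Also $\varepsilon\le q_2(s_4)/8$.

Take $f,f'$ from (6) for $s_1,s_2,s_3$. We have $\|f\|_{s_1}\le1$ and $f(s_2)\le0$. Likewise, $\|f'\|_{s_2}\le1$ and $f'(s_3)\le0$. The matching colors imply
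$$f(s_4)\le\frac{q_1(s_4)+\varepsilon}8\le\frac{33}{64}q_2(s_4),\qquad f'(s_4)\le\frac{q_2(s_4)+\varepsilon}8\le\frac9{64}q_2(s_4).$$
But (6) requires $f(s_4)+f'(s_4)\ge\frac{56}{64}q_2(s_4)$. This is a contradiction. ∎

### 3.3 Proof of Theorem 9

Sufficiency is the standard gluing argument [2, 16]. Link all multilinear monomials in $x$ of degree at least two. Rounding each coordinate independently to its endpoints, without changing its mean, preserves multilinear moments. We may thus assume that the multipliers are supported on vertices. Their marginals in $x$ then agree. Coupling them conditionally on $x$ gives a point of the hull.

For necessity, put $N=2^k$, take any $\omega>1$, and use the box
$$x_i\in[1,\omega^{2^{i-1}}]\ \ (i\le k),\qquad y_i,y_i'\in[1,\omega^{2^i}]\ \ (i<k),$$
$$y_k\in[1,\omega^{N+1}],\qquad y_k'\in[\omega,\omega^N].$$
It lies in $[1,1+\eta]^{3k}$ when $\omega$ is close to 1.

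At a vertex, the products of the $x_i$, the $y_i$ and the $y_i'$ equal $\omega^s$, $\omega^\sigma$ and $\omega^{\sigma'}$. On the vertices, these exponents are affine functions of $x$, $y$ and $y'$, respectively. The exponent $s$ labels the vertices in $x$ bijectively by $0,\dots,N-1$. The other two range over
$$\Sigma=\{0,2,\dots,N-2\}\cup\{N+1,N+3,\dots,2N-1\},$$
$$\Sigma'=\{1,3,\dots,N-1\}\cup\{N,N+2,\dots,2N-2\}.$$
These sets partition $\{0,\dots,2N-1\}$. Consecutive integers lie in different sets, except that $N-1$ and $N$ both lie in $\Sigma'$. In particular, each element of one set has a neighbor in the other.

The convex function $\psi(n)=\omega^n-1-n(\omega-\omega^{-1})/2$ has $\psi(0)=0$ and $\psi(1)=\psi(-1)=:\kappa>0$. For each integer $t\in[N-1,2N-1]$, all vertices therefore satisfy
$$\psi(s+\sigma-t)+\psi(s+\sigma'-t)\ge\kappa .$$
On the vertices, the left side is $\omega^{-t}\phi$ plus an affine function. By multilinearity, the corresponding inequality is valid on the box.

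For every $s$, equality is attained by making one argument $0$ and the other $\pm1$. The minimum of the first term is $g_t(s)=\kappa\,\mathbf 1[t-s\in\Sigma']$. If the relaxation gives the hull, Lemma 4 shows that every $g_t$ belongs to the restriction of $L$ to the vertices.

For $0\le s_0<N$ and $t=N-1+s_0$,
$$g_t(s)+g_{t+1}(s)-\kappa=\kappa\,\mathbf 1[s=s_0].$$
Thus $L$ contains all functions on the $2^k$ vertices, and $r+k+1\ge2^k$. ∎

## 4 Conclusion

A finite number of linking constraints gives the hull of two multilinear blocks, and one shared square already ends this exactness. For full AC branches on a fixed radial network with at least two branches, the best error is $\Theta(r^{-5/2})$. For two areas with a complete boundary, the best exponent is $\gamma(2b-1)$, which is strictly larger than what polynomial or uniform-grid linking can reach. We have not determined the logarithmic factor for $b\ge3$ or the true rate in Theorem 8. It also remains open whether explicit linking functions with tractable block hulls attain the optimal exponents.
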